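# On the Price of Robustness in Meta-Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Meta-Bayesian optimization* (meta-BO) uses previous tasks to speed up the optimization of a new black-box function. Existing robust methods remain no-regret when the previous tasks are misleading, but their regret bounds show no gain when the tasks are helpful. How much of the gain can a robust algorithm keep? We answer this question for every kernel and every target function, up to logarithmic factors and a universal rescaling of the norm bound. The answer is the value of a convex design problem, which we call the *audit cost*. We give a wrapper that makes *any* meta-BO algorithm robust, at the price of doubling its regret and adding the audit cost. Conversely, every target in the half-radius ball has a slight perturbation on which every robust algorithm pays the audit cost, even if its previous tasks reveal that function exactly. For targets with a quadratic peak, we compute the whole trade-off up to one logarithm. It shows that (a) with the squared exponential kernel, near-minimax robustness forces regret $\widetilde\Omega(\sqrt T)$ even with perfect previous tasks, and (b) with Matérn kernels of smoothness $\nu>1$, regret polynomially below $\sqrt T$ is compatible with near-minimax robustness.

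## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive function by modeling it with a *Gaussian process* (GP). Related problems have often been solved before, and meta-BO tries to reuse that experience. Methods include ensembles of surrogates (Feurer et al., 2018; Wistuba et al., 2018), learned priors (Wang et al., 2018) and learned acquisition functions (Volpp et al., 2020). All of them can be misled by previous tasks that do not resemble the target.

Dai et al. (2022) asked whether meta-BO can accelerate optimization while remaining provably robust to such tasks. Their algorithms, RM-GP-UCB and RM-GP-TS, are no-regret for any set of previous tasks. As those authors point out, however, their cumulative regret bound does not improve when the tasks are similar to the target. It has remained unclear whether this reflects the analysis, the algorithms, or a real conflict between acceleration and robustness.

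We show that the conflict is real, and we measure it. A robust algorithm must check, on the target itself, that it has not overlooked a much better input. The regret spent on this check is essentially independent of the previous tasks, and it is the only price of robustness. Our contributions are as follows.

**Firstly**, we introduce *Audit-then-Delegate* (AtD), which turns an arbitrary meta-BO algorithm into one with a prescribed worst-case regret (Sec. 3). On every target, its regret is at most twice that of the original algorithm plus, up to logarithms, the audit cost of that target (Theorem 1).

**Secondly**, we prove a matching local lower bound for every kernel (Theorem 2). It is non-asymptotic, assumes nothing about the shape of the target, and holds whatever the algorithm knows in advance.

**Lastly**, we evaluate the price for the Matérn and *squared exponential* (SE) kernels (Sec. 5). For the SE kernel studied by Dai et al. (2022), no algorithm with their worst-case rate can obtain a polynomial improvement from similar tasks on a target with a quadratic peak. For Matérn kernels with $\nu>1$, AtD obtains one.

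## 2 Background and Problem Formulation

**Bayesian Optimization.** The domain $\mathcal D$ is finite, except in Theorem 3. The kernel satisfies $k(x,x)\le1$. Its *reproducing kernel Hilbert space* (RKHS) is $\mathcal H$, with norm $\|\cdot\|_k$ and features $\phi_x\triangleq k(x,\cdot)$. The target belongs to
$$\mathcal F_B\triangleq\{c+h:\ c\in\mathbb R,\ \|h\|_k\le B\},$$
which is the usual RKHS ball with an unknown constant mean. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Fix a maximizer $x^*$ of $f$, and define the *gap* $\Delta_f(x)\triangleq f(x^*)-f(x)\in[0,2B]$. The expected regret of an algorithm $\mathcal A$ over a known horizon $T\ge2$ is
$$R_T(\mathcal A,f)\triangleq\mathbb E\sum_{t=1}^T\Delta_f(x_t).$$
The maximum information gain is $\gamma_T\triangleq\max_{x_1,\dots,x_T}\frac12\log\det(I+\sigma^{-2}\sum_t\phi_{x_t}\phi_{x_t}^\top)$.

**Meta-Bayesian Optimization.** The algorithm also receives observations of $M$ *meta-functions* $f_1,\dots,f_M$. We assume nothing about their similarity to $f$, and the algorithm may even know them exactly. We hold the meta-functions fixed and count the noise in their observations as internal randomness of the algorithm. A meta-BO algorithm is then an arbitrary randomized query rule.

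**Definition 1.** An algorithm $\mathcal A$ is *$\varepsilon$-robust* if $R_T(\mathcal A,f)\le\varepsilon T$ for all $f\in\mathcal F_B$.

**The Audit Cost.** A *design* is a vector $\lambda\in[0,\infty)^{\mathcal D}$, with total mass $|\lambda|$. Write $\|v\|_V^2\triangleq v^\top Vv$. For a reference input $z$ and a scale $b>0$, let
$$\psi^z_x\triangleq\phi_x-\phi_z,\qquad V_{b,z}(\lambda)\triangleq b^{-2}I+\sum_y\lambda_y\psi^z_y(\psi^z_y)^\top,\qquad s(x)\triangleq\|\psi^z_x\|_{V_{b,z}(\lambda)^{-1}}.$$
Thus $s(x)$ is the GP posterior standard deviation of $f(x)-f(z)$ under the kernel $b^2k$, after $\lambda_y$ unit-noise observations of each difference $f(y)-f(z)$.

**Definition 2.** For $g:\mathcal D\to(0,\infty)$, let
$$W_b(g,z)\triangleq\min\Big\{\sum_y\lambda_yg(y):\ s(x)\le g(x)\ \ \forall x\in\mathcal D\Big\}.\tag{1}$$
The *audit cost* of $f$ at tolerance $\varepsilon$ is $W_b(f,\varepsilon)\triangleq W_b(\Delta_f+\varepsilon,x^*)$.

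The audit cost is the least cost of measuring every gap $\Delta_f(x)$ to accuracy $\Delta_f(x)+\varepsilon$, when each query costs its gap plus $\varepsilon$. The constraints can be written as $\psi_x^z(\psi_x^z)^\top\preceq g(x)^2V_{b,z}(\lambda)$, so (1) is a semidefinite program. The design $\lambda_y=g(y)^{-2}$ is feasible, the minimum is attained, and $W_b$ is non-decreasing in $b$.

## 3 Audit-then-Delegate

AtD takes a base algorithm $\mathcal A$ and a tolerance $\varepsilon\in(0,2B]$. It first *audits* the target by estimating all gaps at increasingly fine resolutions. It then *delegates* to $\mathcal A$, and keeps a running total of the estimated regret of the queries that $\mathcal A$ proposes.

Let $e_\ell\triangleq2^{1-\ell}B$, and let $L$ be the first index with $e_L\le\varepsilon/10$. Set $\Lambda\triangleq\log(|\mathcal D|LT)$ and $S\triangleq4B^2+2\sigma^2$. Let $m$ be the smallest odd integer that is at least $4\Lambda$.

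**Algorithm 1: AtD** (stopped after $T$ queries in total)

1. Set $\widehat\Delta_0\equiv0$ and choose any $z_0\in\mathcal D$.
2. **Audit.** For $\ell=0,\dots,L-1$:
   - Let $z=z_\ell$. Let $\lambda$ attain $W_{24B}(\widehat\Delta_\ell+e_\ell,z)$, and put $V=V_{24B,z}(\lambda)$.
   - Collect $m$ groups of $n=\lceil4608S|\lambda|\rceil$ independent samples. For each sample, draw $y\sim\lambda/|\lambda|$, query $y$ and $z$, and let $\delta$ be the first output minus the second. Record $\xi(x)=|\lambda|\,\delta\,(\psi^z_x)^\top V^{-1}\psi^z_y$ for all $x$.
   - Let $\widehat u(x)$ be the median of the $m$ group means of $\xi(x)$. If $\lambda=0$, let $\widehat u\equiv0$.
   - Set $z_{\ell+1}\in\arg\max\widehat u$ and $\widehat\Delta_{\ell+1}=\widehat u(z_{\ell+1})-\widehat u$.
3. **Delegate.** Start $\mathcal A$, showing it only the outputs of its own queries. Execute its $j$-th proposal $a_j$ as long as $\sum_{i\le j}\widehat\Delta_L(a_i)\le2e_LT$. From the first violation onward, query $z_L$.

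The audit uses the gap-weighted designs of Wagenmaker et al. (2021) in kernel form, with an estimator of the type introduced by Camilleri et al. (2021). It solves $L=\mathcal O(\log(4B/\varepsilon))$ convex programs, whose size does not depend on the number of meta-tasks or meta-observations.

## 4 Theoretical Analysis

### 4.1 The Audit Cost Is Sufficient

Our first result bounds the regret of AtD on every target (proof in Appendix B).

**Theorem 1 (Upper bound).** *There is a universal constant $C$ such that, for every kernel, base algorithm $\mathcal A$, tolerance $\varepsilon\in(0,2B]$ and target $f\in\mathcal F_B$,*
$$R_T(\mathrm{AtD},f)\le\min\Big\{2R_T(\mathcal A,f),\frac{\varepsilon T}2\Big\}+C\Lambda L\big[(\sigma^2+B^2)\,W_{1400B}(f,\varepsilon)+B\big].$$
*Moreover, for a constant $C'$ depending only on $B$ and $\sigma$, AtD is $\varepsilon$-robust whenever*
$$\varepsilon^2T\ge C'(1+\gamma_T)\Lambda.\tag{2}$$

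For every non-constant kernel, the minimax regret is $\Omega(\sqrt{T\gamma_T/\log T})$ (Ma and Scarlett, 2026). Condition (2) therefore covers all attainable levels of robustness, up to logarithms. The base algorithm needs no guarantee of its own: AtD inherits its performance on whichever targets it happens to do well.

The main difficulty is that the audit passes through resolutions much coarser than $\varepsilon$. At those resolutions it cannot yet tell which informative inputs are nearly free, so the early phases could cost more than the last one. An exchange inequality for designs (Lemma 1) shows that they cost at most a constant factor more, after rescaling $b$.

### 4.2 The Audit Cost Is Necessary

The next result shows that no amount of information about previous tasks avoids the audit (proof in Appendix C).

**Theorem 2 (Lower bound).** *Take any kernel. Let $f\in\mathcal F_{B/2}$, $\varepsilon>0$ and $\eta\in(0,1/2]$. There is a function $\widetilde f$ with*
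$$\|\widetilde f-f\|_k\le\eta B/2,\qquad|\Delta_{\widetilde f}-\Delta_f|\le\eta\,(\Delta_f+\varepsilon),\tag{3}$$
*such that, for every $T\ge\sigma^2/\varepsilon^2$, every $\varepsilon$-robust algorithm $\mathcal A$ satisfies*
$$R_T(\mathcal A,\widetilde f)\ge\frac{\eta\,\sigma^2}{3200}\,W_{B/40}(f,\varepsilon).$$

The function $\widetilde f$ is chosen *before* the algorithm. The bound thus applies when all meta-functions equal $\widetilde f$ and are known exactly. Some perturbation is necessary, since a constant function has zero regret but can have a large audit cost.

The proof must handle an algorithm that knows the gaps exactly and gathers its evidence at inputs whose gaps are far below $\varepsilon$. We use a dual solution of (1) to tilt $f$, so that the gap of each input is at least proportional to the value of the information it provides (Lemmas 8 and 9).

**Perfect Meta-tasks Are Worth About as Much as Their Maximizer.** Let $P_\varepsilon(f)$ be the infimum of $R_T(\mathcal A,f)$ over all $\varepsilon$-robust algorithms, including those designed for $f$. Let $U(f)$ be the set of functions satisfying (3) with $\eta=1/2$. Take $C'\ge\sigma^2$. Under (2), Theorems 1 and 2 and Lemma 3 give, for $f\in\mathcal F_{B/2}$ and universal $c,C>0$,
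$$c\,\sigma^2W_{B/40}(f,\varepsilon)\le\sup_{\widetilde f\in U(f)}P_\varepsilon(\widetilde f)\le C\Lambda L\big[(\sigma^2+B^2)W_{5600B}(f,\varepsilon)+B\big].$$
The lower bound allows full knowledge of $\widetilde f$. The upper bound is attained by AtD with a base algorithm that simply repeats a maximizer of $\widetilde f$.

### 4.3 Practical Implications

Theorems 1 and 2 separate two design problems. A meta-BO method can be built purely to exploit similar tasks, and robustness can be added afterwards at a near-optimal price.

For example, suppose meta-task $i$ recommends an input $\widehat x_i$ with gap $\rho_i$ under $f_i$. Let $d_i'\triangleq\max_x|f(x)-f_i(x)|$, as in Dai et al. (2022). Then $\Delta_f(\widehat x_i)\le\rho_i+2d_i'$. Let $\mathcal A$ run UCB on these $M$ inputs. In expectation, UCB plays an arm that is $\delta$ worse than the best arm at most $3+16\sigma^2\delta^{-2}\log T$ times (Lattimore and Szepesvári, 2020, proof of Theorem 7.1). Hence, for every $d\ge2\min_i(\rho_i+2d_i')$,
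$$R_T(\mathcal A,f)\le Td+\sum_{i:\ \Delta_f(\widehat x_i)>d}\Big(6B+\frac{64\sigma^2\log T}{\Delta_f(\widehat x_i)}\Big).$$
Substituting this into Theorem 1 gives a robust bound that improves with task similarity. Neither $\rho_i$ nor $d_i'$ needs to be known.

## 5 The Trade-off for Matérn and SE Kernels

### 5.1 Arbitrary Targets

For Matérn kernels, the audit cost is governed by the size of the near-optimal sets. Let $N_f(e)$ be the least number of cubes of side $e^{1/\nu}$ that cover $\{x:\Delta_f(x)\le e\}$, and let $Z_f(\varepsilon)\triangleq\sup_{\varepsilon\le e\le2B}N_f(e)/e$. The following is proved in Appendix D.1.

**Proposition 1.** *Let $k$ be a Matérn kernel of smoothness $\nu>0$, and let $\mathcal D\subset[0,1]^D$ be finite. There are $c,C>0$, depending only on $k,D,B,b$, such that for all $f\in\mathcal F_B$ and $\varepsilon\in(0,2B]$,*
$$c\,Z_f(\varepsilon)-1/\varepsilon\le W_b(f,\varepsilon)\le C\,Z_f(\varepsilon)\log(4B/\varepsilon).$$

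### 5.2 Targets with a Quadratic Peak

Now let the domain be $[0,1]^D$. We say that $f$ has a *quadratic peak* if $x^*$ is an interior point and, for some $c_1,c_2>0$ and all $x$,
$$c_1\|x-x^*\|^2\le\Delta_f(x)\le c_2\|x-x^*\|^2.$$
For such targets, the lower bound needs no perturbation. We write $\nu=\infty$ for the SE kernel, and define
$$p\triangleq1+D\max\Big\{\frac1\nu-\frac12,\,0\Big\},\qquad
\varepsilon_T\triangleq\begin{cases}(T^{-1}\log T)^{\nu/(2\nu+D)}&\text{(Matérn)},\\ (T^{-1}\log^{D+2}T)^{1/2}&\text{(SE)}.\end{cases}$$
Up to logarithms, $T\varepsilon_T$ is the minimax regret. The following is proved in Appendix D.2.

**Theorem 3 (The trade-off).** *Let $\|f\|_k\le B/2$ and let $f$ have a quadratic peak. There are $c,C>0$, independent of $T$, $\varepsilon$ and the algorithm, such that the following hold for $C\varepsilon_T\le\varepsilon\le c$.*

*(a) Every algorithm whose regret is at most $\varepsilon T$ on the ball $\{\|\cdot\|_k\le B\}$ has regret at least $c\,\varepsilon^{-p}$ on $f$.*

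*(b) For every base algorithm $\mathcal A$, AtD with its audit run on a sufficiently fine grid is $\varepsilon$-robust, and*
$$R_T(\mathrm{AtD},f)\le2R_T(\mathcal A,f)+C\varepsilon^{-p}\log T.$$

### 5.3 Discussion

With a worst-case guarantee of $R$ and a perfect meta-task, the best achievable regret is therefore $(T/R)^p$, up to one logarithm. Taking $R$ near the minimax rate gives the following orders, with logarithms omitted.

| Kernel | Worst-case regret | Best regret with a perfect meta-task |
|---|---|---|
| SE | $T^{1/2}$ | $T^{1/2}$ |
| Matérn, $\nu\ge2$ | $T^{(\nu+D)/(2\nu+D)}$ | $T^{\nu/(2\nu+D)}$ |
| Matérn, $\nu<2$ | $T^{(\nu+D)/(2\nu+D)}$ | $T^{(\nu+D-D\nu/2)/(2\nu+D)}$ |

The first row explains the limitation noted by Dai et al. (2022). Under an $\widetilde{\mathcal O}(\sqrt T)$ guarantee, similar tasks can reduce the regret below $\sqrt T$ by at most logarithmic factors.

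For Matérn kernels, the exponent in the last column is below $1/2$ exactly when $\nu>1$. For instance, it is $5/16$ when $\nu=5/2$ and $D=3$. This gain requires prior information: any single algorithm has regret $\Omega(\sqrt T)$ on $f$ or on a perturbation of $f$ of norm $\mathcal O(T^{-1/4})$ (Appendix D.2).

Our results have three limitations. They concern cumulative regret, and we have neither optimized the constants nor evaluated AtD empirically. The general lower bound is local, and it uses the unknown constant mean in $\mathcal F_B$; Theorem 3(a) has neither restriction. Finally, Theorems 1 and 2 evaluate $W_b$ at scales that differ by a universal factor. This affects only constants in the results of this section, but $W_b$ can change abruptly with $b$ for some kernels, such as those with orthonormal features.

## 6 Related Works

Shilton et al. (2017) and Wang et al. (2018) analyze transfer in BO under an assumed relationship between the tasks. Dai et al. (2022) drop such assumptions and prove robustness. For finitely many unrelated arms, Cheung and Lyu (2024) show that offline data of unknown bias cannot uniformly improve on UCB, and Prevost et al. (2026) give asymptotic problem-dependent bounds for transfer.

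The closest trade-offs are those of Lattimore (2015), for a favored arm, and Cutkosky et al. (2022), for a hinted action in linear bandits on the ball. Both concern the worst-case regret relative to the hint. Cutkosky et al. first estimate the quality of the hint and then decide whether to follow it, and AtD has the same overall form. Our results cover every kernel and arbitrary adaptive base algorithms, and they give the price separately for each target. General methods for combining bandit algorithms (Agarwal et al., 2017) have an overhead of order at least $\sqrt T$ in their guarantees, which would erase the gains in Sec. 5.3.

Shekhar and Javidi (2022) give instance-dependent bounds for Matérn kernels under a worst-case guarantee. Their upper and lower complexities differ in general, and use different packing radii when $\nu>1$. The bump argument in Theorem 3(a) for $\nu<2$ is theirs. The quantity $Z_f$ is a smooth analogue of the zooming numbers of Kleinberg et al. (2008).

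Program (1) is a finite-time relative of the asymptotic program of Graves and Lai (1997). Wagenmaker and Foster (2023) show that, in general models, learning the optimal allocation has a separate cost. Wagenmaker et al. (2021) introduced designs weighted by gap plus tolerance and used them for upper bounds. The new steps here are to show that such a program is nearly monotone in the tolerance, and that its value bounds the regret of fully informed robust algorithms from below. The first step adapts the optimality argument of Kiefer and Wolfowitz (1960). The second uses a linear tilt to sharpen a maximum, in the spirit of Stegall's (1978) variational principle.

## 7 Conclusion

The price of robustness in meta-BO is the cost of auditing the target. Any meta-BO algorithm can be made robust by paying it, and even perfect previous tasks cannot avoid it locally. For quadratic peaks and near-minimax robustness, this price rules out polynomial acceleration under the SE kernel and permits it under Matérn kernels with $\nu>1$.

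## References

- A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *Proc. COLT*, 2017.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *Proc. ICML*, 2021.
- W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. In *Proc. ICML*, 2024.
- A. Cutkosky, C. Dann, A. Das, and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. In *Proc. ALT*, 2022.
- Z. Dai, Y. Chen, H. Yu, B. K. H. Low, and P. Jaillet. On provably robust meta-Bayesian optimization. In *Proc. UAI*, 2022.
- M. Feurer, B. Letham, and E. Bakshy. Scalable meta-learning for Bayesian optimization using ranking-weighted Gaussian process ensembles. In *Proc. ICML Workshop on AutoML*, 2018.
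- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *Proc. STOC*, 2008.
- T. Lattimore. The Pareto regret frontier for bandits. In *Proc. NeurIPS*, 2015.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.
- S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. In *Proc. ICML*, 2022.
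- A. Shilton, S. Gupta, S. Rana, and S. Venkatesh. Regret bounds for transfer learning in Bayesian optimisation. In *Proc. AISTATS*, 2017.
- N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.
- C. Stegall. Optimization of functions on certain subsets of Banach spaces. *Math. Ann.*, 1978.
- M. Volpp, L. Fröhlich, K. Fischer, A. Doerr, S. Falkner, F. Hutter, and C. Daniel. Meta-learning acquisition functions for transfer learning in Bayesian optimization. In *Proc. ICLR*, 2020.
- A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *Proc. COLT*, 2023.
- A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. In *Proc. AISTATS*, 2021.
- Z. Wang, B. Kim, and L. P. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. In *Proc. NeurIPS*, 2018.
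- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- M. Wistuba, N. Schilling, and L. Schmidt-Thieme. Scalable Gaussian process-based transfer surrogates for hyperparameter optimization. *Machine Learning*, 2018.

## Appendix A: Properties of the Audit Cost

We write $\Delta=\Delta_f$ and $\psi_x=\psi_x^{x^*}$. Since $\mathcal D$ is finite, $\mathcal H$ is finite-dimensional. We will often use the identity
$$V_{b/a,z}(a^2\lambda)=a^2V_{b,z}(\lambda),\tag{4}$$
which shows that replacing $(b,\lambda)$ by $(b/a,a^2\lambda)$ divides $s(x)$ by $a$.

Our first lemma says that information removed from a design can be replaced by direct measurements. Their total weight is the effective dimension of what was removed.

**Lemma 1 (Exchange).** *Let $0\prec V'\preceq V$, and let $(v_x)_{x\in\mathcal D}$ satisfy $\|v_x\|_{V^{-1}}\le1$. Put $\mu\triangleq\operatorname{tr}(V^{-1}(V-V'))$. There is a design $\pi$ with $|\pi|=\mu$ such that $F\triangleq\sum_y\pi_yv_yv_y^\top$ satisfies*
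$$\|v_x\|^2_{(V'+F)^{-1}}\le2\qquad\forall x\in\mathcal D.$$

*Proof.* If $\mu=0$, then $V'=V$ and $\pi=0$ works. Otherwise, let $\pi$ maximize $\log\det(V'+F)-\log\det(V+F)$ over designs of mass $\mu$. The partial derivative in $\pi_x$ is $v_x^\top Ev_x$, where $E\triangleq(V'+F)^{-1}-(V+F)^{-1}\succeq0$. For every $x$,
$$\mu\,v_x^\top Ev_x\overset{(a)}\le\operatorname{tr}(EF)\overset{(b)}\le\operatorname{tr}\big(E(V'+F)\big)=\operatorname{tr}\big((V+F)^{-1}(V-V')\big)\overset{(c)}\le\mu.$$
Step (a) is first-order optimality in the direction of the design concentrated on $x$. Step (b) uses $E,V'\succeq0$. Step (c) uses $(V+F)^{-1}\preceq V^{-1}$. Therefore $\|v_x\|^2_{(V'+F)^{-1}}\le1+\|v_x\|^2_{(V+F)^{-1}}\le2$. ∎

**Lemma 2 (Changing the tolerance).** *For $\varepsilon'\ge\varepsilon$ and $a\ge1$,*
$$W_{b/\sqrt2}(f,\varepsilon')\le4W_b(f,\varepsilon),\qquad W_{b/a}(f,\varepsilon/a)\le a^2W_b(f,\varepsilon).$$

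*Proof.* Let $g=\Delta+\varepsilon$ and $g'=\Delta+\varepsilon'$, and let $\lambda$ attain $W\triangleq W_b(f,\varepsilon)$. Define $\lambda'_y=\lambda_yg(y)/g'(y)$, so that $\sum_y\lambda'_yg'(y)=W$. Apply Lemma 1 with $V=V_{b,x^*}(\lambda)$, $V'=V_{b,x^*}(\lambda')$ and $v_x=\psi_x/g'(x)$. Feasibility of $\lambda$ gives
$$\mu=\sum_y\lambda_y\frac{\varepsilon'-\varepsilon}{g'(y)}\|\psi_y\|^2_{V^{-1}}\le\varepsilon'\sum_y\lambda_y\frac{g(y)^2}{g'(y)}\le\varepsilon'W.$$
The design $\lambda'_y+\pi_y/g'(y)^2$ has $s\le\sqrt2\,g'$, and its cost under $g'$ is at most $W+\mu/\varepsilon'\le2W$. Applying (4) with $a=\sqrt2$ proves the first inequality. The second follows from (4) and $g/a\le\Delta+\varepsilon/a\le g$. ∎

Next, we show that approximate gaps and an approximate maximizer suffice.

**Lemma 3 (Comparison).** *Suppose $z$ minimizes $g$, $z'$ minimizes $g'$, and $g/2\le g'\le3g/2$. Then $W_{b/4}(g',z')\le96\,W_b(g,z)$.*

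*Proof.* Let $\lambda$ attain $W_b(g,z)$. Let $\lambda'$ equal $2\lambda$ plus an extra mass $2|\lambda|$ at $z$. Since $\psi_y^z=\psi_y^{z'}-\psi_z^{z'}$, we have $V_{b,z}(\lambda)\preceq V_{b,z'}(\lambda')$. Since $\psi_x^{z'}=\psi_x^z-\psi_{z'}^z$,
$$\|\psi_x^{z'}\|_{V_{b,z'}(\lambda')^{-1}}\le g(x)+g(z')\le4g'(x).$$
Also, $\sum_y\lambda'_yg'(y)\le\frac32\sum_y\lambda'_yg(y)\le6W_b(g,z)$, because $z$ minimizes $g$. Now apply (4) with $a=4$. ∎

**Lemma 4 (Worst case).** *If $T\ge2\lceil3\gamma_T\rceil\lceil2b^2\sigma^2/e^2\rceil$, then $W_b(f,e)\le3\gamma_T/e$.*

*Proof.* If $\gamma_T=0$, then $k=0$ and the cost is zero. Otherwise, let $g=\Delta+e$ and start from $\lambda=0$. While some $x$ has $s(x)>g(x)$, add mass $g(x)^{-2}\le e^{-2}$ at $x$. Each step costs at most $1/e$, and multiplies $\det(b^2V_{b,x^*}(\lambda))$ by $1+s(x)^2/g(x)^2>2$.

Suppose that $n=\lceil3\gamma_T\rceil$ steps occur, at inputs $x_1,\dots,x_n$. Put $r=\lceil2b^2\sigma^2/e^2\rceil$. Using $\psi_x\psi_x^\top\preceq2\phi_x\phi_x^\top+2\phi_{x^*}\phi_{x^*}^\top$ and $2nr\le T$, we obtain
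$$2^n<\det\Big(I+\frac r{\sigma^2}\sum_{j=1}^n\big(\phi_{x_j}\phi_{x_j}^\top+\phi_{x^*}\phi_{x^*}^\top\big)\Big)\le\exp(2\gamma_T).$$
This is impossible because $3\log2>2$. The procedure therefore stops after fewer than $3\gamma_T$ steps. ∎

## Appendix B: Proof of Theorem 1

Since gaps are non-negative, it suffices to bound the regret of an extended run, which completes the audit and then spends $T$ rounds in step 3. Let $\mathcal E_\ell$ be the event that
$$|\widehat\Delta_j(x)-\Delta(x)|\le\tfrac12\big(\Delta(x)+e_j\big)\qquad\forall x\in\mathcal D,\ j\le\ell.\tag{5}$$
The event $\mathcal E_0$ always holds, because $\Delta\le2B=e_0$.

### B.1 The Audit

**Lemma 5.** *Condition on any history before phase $\ell$ for which $\mathcal E_\ell$ holds. Then $\mathcal E_{\ell+1}$ fails with probability at most $1/(LT)$. The expected regret of phase $\ell$ is at most $C\Lambda[S\,W_{96B}(f,e_\ell)+B]$ for a universal $C$.*

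*Proof.* Write $f=c+h$ with $\|h\|_k\le B$. Let $b=24B$, $g=\widehat\Delta_\ell+e_\ell$ and $w_x=V^{-1}\psi^z_x$. Feasibility of $\lambda$ means that
$$b^{-2}\|w_x\|_k^2+\sum_y\lambda_y\langle w_x,\psi^z_y\rangle^2=s(x)^2\le g(x)^2.\tag{6}$$
Suppose $\lambda\ne0$. The mean of one sample is
$$\mathbb E\,\xi(x)=w_x^\top(V-b^{-2}I)h=f(x)-f(z)-b^{-2}\langle w_x,h\rangle.$$
By (6), the bias is at most $Bg(x)/b=g(x)/24$. Since $\mathbb E[\delta^2\mid y]\le S$, (6) also gives $\mathbb E\,\xi(x)^2\le S|\lambda|g(x)^2$.

By Chebyshev's inequality, a group mean deviates from its expectation by more than $g(x)/24$ with probability at most $576/4608=1/8$. By Hoeffding's inequality, the median does so with probability at most $\exp(-m/4)\le1/(|\mathcal D|LT)$. Hence, with probability at least $1-1/(LT)$,
$$\big|\widehat u(x)-(f(x)-f(z))\big|\le\frac{g(x)}{12}\le\frac{\Delta(x)+e_\ell}8\qquad\forall x.\tag{7}$$
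If $\lambda=0$, then (7) holds surely, since $|f(x)-f(z)|\le B\|\psi_x^z\|_k=Bs(x)/b$.

Inequality (7) places $\max\widehat u$ within $e_\ell/8$ of $f(x^*)-f(z)$. Therefore
$$|\widehat\Delta_{\ell+1}-\Delta|\le\Delta/8+e_\ell/4\le(\Delta+e_{\ell+1})/2,$$
which gives $\mathcal E_{\ell+1}$.

For the regret, (5) implies $\Delta\le2g$, and $z$ minimizes $g$. One pair of queries thus costs $\Delta(y)+\Delta(z)\le\min\{4g(y),4B\}$. Since $n\le4608S|\lambda|+1$, the expected regret of the phase is at most
$$m\big[4\cdot4608\,S\,W_{24B}(g,z)+4B\big].$$
Finally, (5) and Lemma 3 give $W_{24B}(g,z)\le96W_{96B}(f,e_\ell)$. ∎

### B.2 The Delegation

Couple step 3 with an uninterrupted $T$-round run of $\mathcal A$ that is independent of the audit. Let its queries be $a_1,\dots,a_T$, and let $G\triangleq\sum_{j\le T}\Delta(a_j)$, so that $\mathbb E\,G=R_T(\mathcal A,f)$.

**Lemma 6.** *On $\mathcal E_L$, the regret of step 3 is at most $\min\{2G,\varepsilon T/2\}$.*

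*Proof.* By (5), $\Delta\le2\widehat\Delta_L+e_L$ and $\widehat\Delta_L\le(3\Delta+e_L)/2$. The estimated gaps of all executed queries sum to at most $2e_LT$, since $\widehat\Delta_L(z_L)=0$. The regret is thus at most $5e_LT\le\varepsilon T/2$.

If no violation occurs, the regret equals $G$. If one occurs, then $2e_LT<(3G+e_LT)/2$, so $G>e_LT$. The executed proposals cost at most $G$, and the queries of $z_L$ cost at most $e_LT<G$. ∎

### B.3 Completing the Proof

The event $\mathcal E_L$ fails with probability at most $1/T$. The actual run has regret at most $2BT$, so this failure contributes at most $2B$ in expectation. Lemmas 5 and 6 then give, after enlarging $C$,
$$R_T(\mathrm{AtD},f)\le\min\Big\{2R_T(\mathcal A,f),\frac{\varepsilon T}2\Big\}+\Pi,\qquad\Pi\triangleq C\Lambda\sum_{\ell<L}\big[S\,W_{96B}(f,e_\ell)+B\big].\tag{8}$$
For $\ell<L$ we have $e_\ell>\varepsilon/10$. By the two parts of Lemma 2,
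$$W_{96B}(f,e_\ell)\le4W_{96\sqrt2B}(f,\varepsilon/10)\le400W_{1400B}(f,\varepsilon).$$
This proves the first claim.

If $C'$ is large enough, (2) and $\varepsilon\le2B$ imply the hypothesis of Lemma 4 for $b=96B$ and every $e_\ell$ with $\ell<L$. We also have $\sum_{\ell<L}1/e_\ell\le20/\varepsilon$ and $L\le40B/\varepsilon$. Therefore, for a constant $C''$ depending only on $B$ and $\sigma$,
$$\Pi\le C''\Lambda(1+\gamma_T)/\varepsilon.\tag{9}$$
Taking $C'\ge2C''$ gives $\Pi\le\varepsilon T/2$, and robustness follows from (8). ∎

## Appendix C: Proof of Theorem 2

We first show, by a standard change of measure, that a robust algorithm must test every perturbation that would create a much better input. This lemma also holds on $[0,1]^D$.

**Lemma 7.** *Let $T\ge\sigma^2/\varepsilon^2$. Suppose $R_T(\mathcal A,f+\theta)\le\varepsilon T$ and $\mathbb E_f\sum_t\theta(x_t)^2\le\sigma^2/4$. Then $\theta(x)\le\Delta_f(x)+3\varepsilon$ for all $x$.*

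*Proof.* Let $\bar\theta=\frac1T\sum_t\theta(x_t)$. Jensen's and Markov's inequalities give $\mathbb P_f(\bar\theta>\varepsilon)\le\sigma^2/(4T\varepsilon^2)\le1/4$. By the chain rule,
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f+\theta})=\frac1{2\sigma^2}\mathbb E_f\sum_t\theta(x_t)^2\le\frac18.$$
Pinsker's inequality yields $\mathbb P_{f+\theta}(\bar\theta\le\varepsilon)\ge1/2$. On this event, comparison with the input $x$ shows that the regret under $f+\theta$ is at least $T(\theta(x)-\Delta_f(x)-\varepsilon)$. Regret is non-negative on the complement. Hence $\frac T2(\theta(x)-\Delta_f(x)-\varepsilon)\le\varepsilon T$. ∎

For the rest of this appendix, let $g=\Delta_f+\varepsilon$, $b=B/28$ and $w=\frac12W_{b/\sqrt2}(f,\varepsilon)\ge\frac12W_{B/40}(f,\varepsilon)$. If $w=0$, the theorem holds with $\widetilde f=f$, so assume $w>0$. Define
$$\mathcal K\triangleq\{Q\succeq0:\ \|\psi_x\|_{(b^{-2}I+Q)^{-1}}\le g(x)\ \ \forall x\}.$$

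### C.1 A Bounded Dual Solution

The next lemma provides a dual certificate for (1). Its bound on the operator norm will keep the perturbation of $f$ small.

**Lemma 8.** *There is an operator $\Gamma$ on $\mathcal H$ such that*
$$0\preceq\Gamma\preceq\frac{b^2}\varepsilon I,\qquad\|\psi_y\|^2_\Gamma\le g(y)\ \ \forall y\in\mathcal D,\qquad\operatorname{tr}(\Gamma Q)\ge w\ \ \forall Q\in\mathcal K.$$

*Proof.* Consider the convex set
$$\mathcal C\triangleq\Big\{\sum_y\lambda_y\psi_y\psi_y^\top+Z:\ \lambda\ge0,\ Z\succeq0,\ \sum_y\lambda_yg(y)+\frac{b^2}\varepsilon\operatorname{tr}Z<w\Big\}.$$
We claim that $\mathcal C$ and $\mathcal K$ are disjoint. Suppose $(\lambda,Z)$ represents a common point. Apply Lemma 1 with $V'=V_{b,x^*}(\lambda)$, $V=V'+Z$ and $v_x=\psi_x/g(x)$. Here $\mu=\operatorname{tr}(V^{-1}Z)\le b^2\operatorname{tr}Z$. The design $\lambda_y+\pi_y/g(y)^2$ has $s\le\sqrt2\,g$ and costs at most $\sum_y\lambda_yg(y)+\mu/\varepsilon<w$. By (4), $W_{b/\sqrt2}(f,\varepsilon)<2w$, which contradicts the definition of $w$.

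Both sets are non-empty and convex. Hence there are a non-zero symmetric $\Gamma$ and a real $a$ with
$$\operatorname{tr}(\Gamma Q')\le a\le\operatorname{tr}(\Gamma Q)\qquad\forall Q'\in\mathcal C,\ Q\in\mathcal K.$$
Since $\mathcal K$ is closed under adding positive semidefinite operators, $\Gamma\succeq0$. Since $\mathcal C$ contains a positive multiple of $I$, we have $a>0$. Rescale so that $a=w$.

Taking $Q'=\tau\psi_y\psi_y^\top$ with $\tau\uparrow w/g(y)$ gives $\|\psi_y\|_\Gamma^2\le g(y)$. Taking $Q'=\tau vv^\top$ for a unit vector $v$, with $\tau\uparrow w\varepsilon/b^2$, gives $v^\top\Gamma v\le b^2/\varepsilon$. ∎

### C.2 Tilting the Target

**Lemma 9.** *Let $0<\kappa\le1/16$, and let $\widetilde x$ maximize $f(x)+\kappa\|\psi_x\|_\Gamma^2$. Put $u=2\kappa\Gamma\psi_{\widetilde x}\in\mathcal H$ and $\widetilde f=f+u$. Then, for all $y$,*
$$\Delta_{\widetilde f}(y)\ge\kappa\|\psi^{\widetilde x}_y\|^2_\Gamma,\qquad\|u\|_k\le3\kappa b,\qquad|\Delta_{\widetilde f}(y)-\Delta_f(y)|\le6\kappa g(y).$$

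*Proof.* By the choice of $\widetilde x$,
$$\widetilde f(\widetilde x)-\widetilde f(y)\ge\kappa\big(\|\psi_y\|_\Gamma^2-\|\psi_{\widetilde x}\|_\Gamma^2\big)+2\kappa\,\psi_{\widetilde x}^\top\Gamma(\psi_{\widetilde x}-\psi_y)=\kappa\|\psi_y-\psi_{\widetilde x}\|_\Gamma^2.$$
Thus $\widetilde x$ maximizes $\widetilde f$, and the first claim holds.

Comparing $\widetilde x$ with $x^*$ gives $\Delta_f(\widetilde x)\le\kappa\|\psi_{\widetilde x}\|_\Gamma^2\le\kappa g(\widetilde x)$, so $g(\widetilde x)\le2\varepsilon$. Lemma 8 and the Cauchy–Schwarz inequality now give
$$\|u\|_k\le2\kappa\sqrt{b^2/\varepsilon}\,\sqrt{2\varepsilon}\le3\kappa b,\qquad|\langle u,\psi_y\rangle|\le2\kappa\sqrt{2\varepsilon\,g(y)}\le3\kappa g(y).$$
Finally, $\widetilde f(y)-\widetilde f(x^*)=-\Delta_f(y)+\langle u,\psi_y\rangle$. The maximum of this expression over $y$ lies in $[0,3\kappa\varepsilon]$, which yields the last claim. ∎

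### C.3 Completing the Proof

Apply Lemma 9 with $\kappa=\eta/8$. Then (3) holds and $\widetilde f\in\mathcal F_{3B/4}$. The construction depends neither on the algorithm nor on $T$.

Let $\mathcal A$ be $\varepsilon$-robust, and define
$$\widetilde Q\triangleq\mathbb E_{\widetilde f}\sum_{t=1}^T\psi^{\widetilde x}_{x_t}(\psi^{\widetilde x}_{x_t})^\top,\qquad\widetilde V\triangleq\frac{16}{B^2}I+\frac4{\sigma^2}\widetilde Q.$$
Take any $h$ with $\|h\|_{\widetilde V}\le1$, and put $\theta=h-h(\widetilde x)$. Then $\|h\|_k\le B/4$, so $\widetilde f+\theta\in\mathcal F_B$. Also, $\mathbb E_{\widetilde f}\sum_t\theta(x_t)^2=h^\top\widetilde Qh\le\sigma^2/4$. Applying Lemma 7 and maximizing over $h$ gives
$$\|\psi^{\widetilde x}_x\|_{\widetilde V^{-1}}\le\Delta_{\widetilde f}(x)+3\varepsilon\qquad\forall x.$$
Since $\psi_x=\psi_x^{\widetilde x}-\psi_{x^*}^{\widetilde x}$, it follows from (3) that
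$$\|\psi_x\|_{\widetilde V^{-1}}\le\Delta_{\widetilde f}(x)+\Delta_{\widetilde f}(x^*)+6\varepsilon\le7g(x).$$
Because $49\widetilde V=b^{-2}I+196\sigma^{-2}\widetilde Q$, this says that $196\sigma^{-2}\widetilde Q\in\mathcal K$. Therefore
$$R_T(\mathcal A,\widetilde f)\overset{(a)}\ge\kappa\operatorname{tr}(\Gamma\widetilde Q)\overset{(b)}\ge\frac{\kappa\sigma^2w}{196}\ge\frac{\eta\sigma^2}{3136}W_{B/40}(f,\varepsilon),$$
where (a) uses Lemma 9 and (b) uses Lemma 8. ∎

## Appendix D: Analysis for Matérn and SE Kernels

In this appendix, $c$ and $C$ may change from line to line. On $\mathbb R^D$, the squared Matérn norm is equivalent to $\int|\widehat h(\omega)|^2(1+\|\omega\|^2)^{\nu+D/2}d\omega$. On a subset, the norm is the least norm of an extension (Wendland, 2005, Chapter 10). We need two consequences.

**Local Approximation.** On every cube of side $r$, each $h$ is uniformly within $C_0\|h\|_kr^\nu$ of a polynomial of degree at most $q=\lfloor\nu\rfloor$. To see this, use Fourier inversion. Replace $\exp(i\omega^\top x)$ by its degree-$q$ Taylor polynomial at the center of the cube when $\|\omega\|\le1/r$, and by zero otherwise. By the Cauchy–Schwarz inequality, the squared error is at most
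$$C\|h\|_k^2\int\min\{1,(r\|\omega\|)^{2q+2}\}\,\|\omega\|^{-2\nu-D}d\omega\le C_0^2\|h\|_k^2r^{2\nu}.$$
The SE spectral density is bounded by a multiple of each Matérn density, so this property also holds for the SE kernel with $\nu=2$.

**Bumps.** Fix a smooth $\beta:\mathbb R^D\to[0,1]$, supported in the open unit ball, with $\beta(0)=1$. For a Matérn kernel, rescaling the Fourier integral gives $\|\beta(\cdot/r)\|_k\le C_1r^{-\nu}$ for $r\le1$.

### D.1 Proof of Proposition 1

**Upper Bound.** We use the variational formula
$$s(x)=\max\Big\{\theta(x):\ \theta=h-h(x^*),\ \ b^{-2}\|h\|_k^2+\sum_y\lambda_y\theta(y)^2\le1\Big\}.$$
Fix a level $e=e_j\ge\varepsilon$, and let $X=\{\Delta\le e\}$. Let $J$ be the dimension of the space of polynomials of degree at most $q$. Cover $X$ by at most $CN_f(e)$ cubes of side $r$, where $(J+1)C_0br^\nu=e/4$.

In each cube, consider the evaluation functionals on polynomials at the points of $X$. Among them, choose a basis of their span with maximal absolute determinant; this is a barycentric spanner (Awerbuch and Kleinberg, 2008). We obtain at most $J$ points $y_i\in X$. By Cramer's rule, every $x\in X$ in the cube has coefficients $|a_i|\le1$ with $P(x)=\sum_ia_iP(y_i)$ for all such polynomials $P$.

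Put mass $(4J/e)^2$ on each $y_i$. Every $\theta$ in the variational formula then satisfies
$$|\theta(x)|\le\sum_i|\theta(y_i)|+(J+1)C_0br^\nu\le e/2.$$
So $s\le e/2$ on $X$. Since $\Delta+\varepsilon\le2e$ on $X$, this design costs at most $CN_f(e)/e$.

Now add these designs over all levels $e_j\ge\varepsilon$. For any $x$, the smallest such level with $\Delta(x)\le e_j$ satisfies $e_j/2\le\Delta(x)+\varepsilon$. The sum is therefore feasible, and
$$W_b(f,\varepsilon)\le C\sum_{j:\,e_j\ge\varepsilon}N_f(e_j)/e_j.\tag{10}$$
There are at most $\log_2(4B/\varepsilon)$ terms.

**Lower Bound.** Fix $e\in[\varepsilon,2B]$. Put $b'=b/\sqrt2$ and $r=(4C_1e/b')^{1/\nu}$. If $r>1$, then $N_f(e)\le C$, so $cN_f(e)/e-1/\varepsilon\le0$ for small $c$.

Otherwise, take a maximal $2r$-separated subset $\{x_1,\dots,x_n\}$ of $\{\Delta\le e\}$, so that $n\ge cN_f(e)$. The functions $\theta_i=4e\,\beta((\cdot-x_i)/r)$ have norm at most $b'$ and disjoint supports. At least $n-1$ of them vanish at $x^*$. For each of these, any design feasible for $W_{b'}(f,e)$ satisfies
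$$16e^2=\langle\theta_i,\psi_{x_i}\rangle^2\le4e^2\Big(1+\sum_y\lambda_y\theta_i(y)^2\Big).$$
The support of $\theta_i$ thus carries mass at least $3/(16e^2)$, at a cost of at least $3/(16e)$. By Lemma 2,
$$W_b(f,\varepsilon)\ge\frac{3(n-1)}{64e}\ge\frac{cN_f(e)}e-\frac1\varepsilon.$$
Taking the supremum over $e$ finishes the proof. ∎

### D.2 Proof of Theorem 3

**Part (a).** The condition $\varepsilon\ge C\varepsilon_T$ ensures that $T\ge\sigma^2/\varepsilon^2$. Fix a unit vector $v$, let $a=2(c_2+4)$, and define
$$\theta(x)=a\sqrt\varepsilon\;v^\top(x-x^*)\exp\big(-\|x-x^*\|^2/(2l^2)\big),$$
where $l$ is the length scale. This is $\sqrt\varepsilon$ times a fixed element of the RKHS: a multiple of a derivative of the kernel in the SE case, and a Schwartz function in the Matérn case. For small $\varepsilon$, we thus have $\|f+\theta\|_k\le B$.

For small $\varepsilon$, the point $x=x^*+\sqrt\varepsilon\,v$ lies in the domain and satisfies $\theta(x)\ge a\varepsilon/2>\Delta(x)+3\varepsilon$. Lemma 7 forces $\mathbb E_f\sum_t\theta(x_t)^2>\sigma^2/4$. Since $\theta^2\le a^2\varepsilon\Delta/c_1$ everywhere,
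$$R_T(\mathcal A,f)\ge\frac{c_1\sigma^2}{4a^2\varepsilon}.$$
This proves (a) for $\nu\ge2$. The argument used robustness only at $f+\theta$. Taking $\varepsilon=\sigma/\sqrt T$ therefore shows that every algorithm has regret $\Omega(\sqrt T)$ on $f$ or on $f+\theta$, as stated in Sec. 5.3.

For $\nu<2$, use bumps of height $(4c_2+4)\varepsilon$ and radius $r=C\varepsilon^{1/\nu}$, with $C$ chosen so that their norms are at most $B/2$. For small $\varepsilon$, we have $r\le\sqrt\varepsilon/2$. We can then place at least $c(\sqrt\varepsilon/r)^D$ bumps with disjoint supports and centers in the shell $\{\sqrt\varepsilon\le\|x-x^*\|\le2\sqrt\varepsilon\}$.

Each bump exceeds $\Delta+3\varepsilon$ at its center. By Lemma 7, its support receives at least $c/\varepsilon^2$ queries in expectation under $f$. Each such query has gap at least $c_1\varepsilon/4$. Summing over the bumps gives regret at least $c\,\varepsilon^{-1+D/2-D/\nu}=c\,\varepsilon^{-p}$.

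**Part (b).** Both kernels have Hölder continuous feature maps. Hence there are a grid $\mathcal G$ of size polynomial in $T$ and a map $x\mapsto[x]\in\mathcal G$, fixing the grid points, with $\|\phi_x-\phi_{[x]}\|_k\le1/T$. Run the audit on $\mathcal G$. In step 3, execute the proposals unchanged, but charge each $a_j$ the amount $\widehat\Delta_L([a_j])$.

Let $\Delta^{\mathcal G}$ denote gaps within the grid. For every target in $\mathcal F_B$, we have $|\Delta(x)-\Delta^{\mathcal G}([x])|\le2B/T$. Appendix B applies with $\Delta^{\mathcal G}([\cdot])$ in place of $\Delta$. Converting back to $\Delta$ adds at most $6B$ to (8). Here $\Lambda\le C\log T$.

For the target with a quadratic peak and $e\ge\varepsilon/10\ge B/T$, the set $\{\Delta^{\mathcal G}\le e\}$ lies in a ball of radius $C\sqrt e$. Its covering number therefore satisfies $N_f(e)/e\le Ce^{-p}$ for $e\le2B$. For the SE kernel we use $\nu=2$ here, which is valid because (10) relies only on local approximation. The sums in (10) and (8) are geometric, so
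$$\Pi+6B\le C\varepsilon^{-p}\log T.$$

It remains to check robustness. For a Matérn kernel, every target in $\mathcal F_B$ has covering numbers at most $Ce^{-D/\nu}$. The same sums give $\Pi+6B\le C\varepsilon^{-1-D/\nu}\log T$. For the SE kernel, $\gamma_T=\mathcal O(\log^{D+1}T)$ (Srinivas et al., 2010), so (2) holds and (9) gives $\Pi+6B\le C\varepsilon^{-1}\log^{D+2}T$. In both cases, this is at most $\varepsilon T/2$ once $\varepsilon$ exceeds a sufficiently large multiple of $\varepsilon_T$. By (8), AtD is $\varepsilon$-robust. ∎
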